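# Multimodality Testing: Sample Complexity Lower Bounds and Near-Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to decide whether a distribution on $n$ points has at most $k$ modes or is $\varepsilon$-far from every such distribution. We show that the answer is $\frac{\sqrt n}{\varepsilon^2}+\frac{\sqrt{nk}}{\varepsilon\ln(2k)}+\frac{\min(n,k/\varepsilon)}{\varepsilon^2}$, where the first two terms are exact up to absolute constants and the third up to a power of $\ln n$. The upper bound is attained in polynomial time.

## 1 Introduction

A learner observes $m$ independent samples from an unknown distribution $p$ on $[n]=\{1,\dots,n\}$, and wishes to know whether $p$ has few modes. A *mode* of a vector $v\in\mathbb R^n$ is a maximal interval of equal entries whose value is strictly larger than each adjacent entry. We call $v$ *$k$-modal* if it has at most $k$ modes, and we write $\mathcal M_k$ for the set of $k$-modal distributions. The learner knows $k$, but not where the modes are.

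A *tester* for a class of distributions $\mathcal C$ is a randomized algorithm which, with probability at least $2/3$, accepts if $p\in\mathcal C$ and rejects if
$$
\mathrm{TV}(p,\mathcal C)=\inf_{f\in\mathcal C}\tfrac12\|p-f\|_1\ge\varepsilon .
$$
Let $m^\star(\mathcal C,\varepsilon)$ be the smallest sample size for which a tester exists. Our goal is to determine $m^\star(\mathcal M_k,\varepsilon)$ as a function of $n$, $k$ and $\varepsilon$. The case $k=1$ is unimodality testing.

## 2 Related work and contribution

Testing the number of modes is a classical statistical problem [12, 17]. On the real line, no nontrivial upper confidence bound on this number exists [11], so the domain size must enter the sample complexity.

For $k=1$, the first sublinear testers are due to Batu, Kumar and Rubinfeld [3]. Acharya, Daskalakis and Kamath [1] showed that unimodality testing takes $\Theta(\sqrt n/\varepsilon^2)$ samples when $\varepsilon>n^{-1/4}$. Their method is to learn $p$ in $\chi^2$ divergence and then test the estimate.

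For general $k$, the best upper bound we know is $\tilde O(\sqrt{nk}/\varepsilon^{7/2})$, by Canonne, Diakonikolas, Gouleakis and Rubinfeld [6]. Lower bounds of order $\sqrt n/\varepsilon^2$ and, up to logarithms, $k/\varepsilon$ follow from the constructions of [15] and [5]. These bounds are polynomially far apart. Learning $k$-modal distributions [8] and comparing distributions that are promised to be $k$-modal [9] are different problems, whose cost is only logarithmic in $n$.

The closest work is by Canonne, Diakonikolas, Kane and Liu [7], on the smaller class $\mathcal H_k$ of histograms with at most $k$ bins. They prove that $m^\star(\mathcal H_k,\varepsilon)$ equals $\sqrt n/\varepsilon^2+\sqrt{nk}/\varepsilon+k/\varepsilon^2$ up to polylogarithmic factors. They discovered that a few spikes can imitate the collisions of a rough distribution, and our Proposition 2 adapts their construction. In Gaussian white noise, Juditsky and Nemirovski [13] showed that testing monotonicity is almost as hard as estimation. Our Proposition 3 is a discrete counterpart of that result.

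**Our contribution.** Define
$$
\mathfrak B=\frac{\sqrt n}{\varepsilon^2}+\frac{\sqrt{nk}}{\varepsilon\ln(2k)} .
$$
We prove that there are absolute constants $c,C>0$ such that, for all $1\le k\le cn$ and $0<\varepsilon\le c$,
$$
c\left(\mathfrak B+\frac{\min(n,k/\varepsilon)}{\varepsilon^2\ln^5n}\right)\le m^\star(\mathcal M_k,\varepsilon)\le C\left(\mathfrak B+\frac{\min(n,k/\varepsilon)\ln^5n}{\varepsilon^2}\right).
$$
This determines the sample complexity up to logarithmic factors throughout this range, and up to a constant factor when $k\ln^{12}n\le\varepsilon^4n$. Compared with [6], the coefficient of $\sqrt{nk}$ drops from $\varepsilon^{-7/2}$ to $\varepsilon^{-1}$.

There are two further consequences. For unimodality, the rate $\sqrt n/\varepsilon^2$ holds down to $\varepsilon\approx n^{-1/2}$ and fails below that point. For histograms on large domains, we close the logarithmic gap left by [7].

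The main new tool is a damped collision statistic. Its mean under any $k$-modal distribution is bounded by a telescoping sum, so the modes never have to be located.

## 3 Sample complexity lower bounds

This section fixes the notation and gives one lower bound for each term of the rate. The proofs are in Appendix A.

**Notation.** For $v\in\mathbb R^n$ and $I\subset[n]$, let $v(I)=\sum_{i\in I}v_i$. The *increments* of $v$ are the numbers $v_{i+1}-v_i$. The class $\mathcal H_k$ consists of the distributions with at most $k-1$ nonzero increments, and $\mathcal S_k$ of those with at most $k-1$ negative increments. Thus $\mathcal H_k\subset\mathcal S_k\subset\mathcal M_k$, and $\mathcal S_1$ is the class of nondecreasing distributions. The uniform distribution is $u$. The letters $c,C$ denote positive absolute constants which may change between statements, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

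**Properties of $k$-modal vectors.** A $k$-modal vector rises to its first mode, falls, rises to its second mode, and so on. Hence $v$ is $k$-modal if and only if its increments can be given nondecreasing labels in $[2k]$ such that those with odd labels are nonnegative and those with even labels are nonpositive. Three facts follow for $k$-modal $v$.

- **(M1)** For every nondecreasing function $\phi$, the vector $(\phi(v_i))_i$ is $k$-modal.
- **(M2)** $[n]$ splits into at most $2k$ intervals on which $v$ is monotone, and $\sum_i|v_{i+1}-v_i|\le2k(\max v-\min v)$.
- **(M3)** In any family of disjoint intervals, $v$ is monotone on all but at most $2k$.

Let $d_k(v)$ be the infimum of $\|v-w\|_1$ over $k$-modal $w\in\mathbb R^n$. Every distribution $p$ satisfies
$$
\tfrac12d_k(p)\le\mathrm{TV}(p,\mathcal M_k)\le d_k(p).\tag{1}
$$
For the second inequality, replace $w$ by its positive part, which is no farther from $p$, and normalize it, which at most doubles the distance. If the positive part vanishes, then $\|p-w\|_1\ge1$ and there is nothing to prove.

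**Three sources of hardness.** In the rest of this section, $1\le k\le cn$ and $0<\varepsilon\le c$ for a small enough $c$. The first bound is Paninski's argument [15]: small independent perturbations of $u$ are hard to detect.

**Proposition 1.** *If $\mathcal H_k\subset\mathcal C\subset\mathcal M_k$, then $m^\star(\mathcal C,\varepsilon)=\Omega(\sqrt n/\varepsilon^2)$.*

The second bound hides the perturbations behind spikes, as in [7]. The spikes occupy only a fraction $k/n$ of the domain, so it suffices to match about $\ln k$ moments instead of $\ln n$.

**Proposition 2.** *If $\mathcal H_k\subset\mathcal C\subset\mathcal M_k$, then $m^\star(\mathcal C,\varepsilon)=\Omega\big(\sqrt{nk}/(\varepsilon\ln(2k))\big)$.*

The third bound hides small descents in $k$ staircases with random steps. It separates $k$-modal distributions from histograms.

**Proposition 3.** *If $\mathcal S_k\subset\mathcal C\subset\mathcal M_k$, then $m^\star(\mathcal C,\varepsilon)=\Omega\big(\min(n,k/\varepsilon)/(\varepsilon^2\ln^5n)\big)$.*

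Taking the largest of the three gives the following.

**Theorem 1.** *For $1\le k\le cn$, $0<\varepsilon\le c$ and $\mathcal S_k\subset\mathcal C\subset\mathcal M_k$,*
$$
m^\star(\mathcal C,\varepsilon)\ge c\left(\mathfrak B+\frac{\min(n,k/\varepsilon)}{\varepsilon^2\ln^5n}\right).
$$

## 4 A computationally tractable tester

We build the tester in three steps. A first sample gives a pilot estimate $q$ and a partition of $[n]$ into small cells. A first statistic checks that $q$ gives the cells the right masses. A second statistic checks that $p$ is nearly flat inside the cells. The proofs are in Appendix B. Throughout, $n\ge3$, $1\le k\le n$ and $0<\varepsilon\le1$.

### 4.1 Reducing testing to certified estimation

**Definition 1.** A *certified estimator* for $\mathcal C$ is an algorithm that either abstains or outputs some $v\in\mathbb R^n$, and satisfies two conditions.

1. For every $p$, it outputs a vector with $\|v-p\|_1>\varepsilon/3$ with probability at most $0.01$.
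2. For every $p\in\mathcal C$, it abstains with probability at most $0.05$.

**Proposition 4.** *A certified estimator for $\mathcal C$ yields a tester with the same sample size for every subclass of $\mathcal C$. When the class to be tested is $\mathcal M_k$, this takes $O(kn^2)$ further arithmetic operations.*

The extra work is the computation of $d_k(v)$. We use a dynamic program over position, value and direction, as Réveillard and Combes [16] do for multimodal functions on trees, with a counter for the changes of direction. See also [2].

**Parameters.** We replace each sample by a uniform one with probability $1/2$. From now on, $p$ denotes the resulting distribution $(p_{\rm orig}+u)/2$. It satisfies $p_i\ge1/(2n)$, and it is $k$-modal if $p_{\rm orig}$ is. For a large enough absolute constant $C_0$, take an integer
$$
m\ge C_0\left(\mathfrak B+\frac{k\ln^5n}{\varepsilon^3}\right),\tag{2}
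$$
and set
$$
\eta=\frac{\varepsilon}{40},\qquad L=\max\Big(1,\Big\lfloor\frac{\ln k}{150}\Big\rfloor\Big),\qquad\theta=\frac1{8L^2},\qquad\tau=\frac\theta m,\qquad\beta=\frac{\ln(100n^2)}m .
$$

### 4.2 Estimating and checking the masses of cells

**The pilot estimate.** Let $\hat p$ be the empirical distribution of $m$ samples. We fit it on all intervals at once, in the manner of multiresolution methods [10]. Call an interval $P$ *admissible* if there is a monotone vector $q\in[\frac1{2n},1]^P$ such that
$$
\big|\sqrt{q(I)}-\sqrt{\hat p(I)}\big|\le\sqrt\beta\quad\text{for every interval }I\subset P .
$$
This is a linear feasibility problem. Its bounds can be rounded outward to multiples of $1/m$, which only changes constants below.

Starting from the left, repeatedly remove the longest admissible prefix, and call the removed intervals *pieces*. Let $q$ be the concatenation of their vectors. We abstain if $2k$ pieces do not suffice to cover $[n]$, or if $\|q\|_1>2$.

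**The cells.** Inside each piece, repeatedly remove the longest prefix of $q$-mass at most $\tau$, or a single point if that prefix is empty. This gives a partition $\mathcal J$ of $[n]$ into *cells*. A cell is *wide* if it has at least two points. Two consecutive cells of a piece have total $q$-mass above $\tau$, and $q_i\ge1/(2n)$. Therefore
$$
|\mathcal J|\le\frac4\tau+2k\le\frac5\tau,\qquad\text{and every wide cell has }q(J)\le\tau\text{ and }|J|\le\ell:=2n\tau.\tag{3}
$$

Write $t_J=mp(J)$ and $s_J=mq(J)$. The error of the pilot on the cells, and our tolerance for it, are
$$
D=\sum_{J\in\mathcal J}\frac{(t_J-s_J)^2}{\max(s_J,\theta)},\qquad D_0=\eta^2m .
$$

**Proposition 5.** *If $p$ is $k$-modal, then with probability at least $0.98$ the pilot step does not abstain and $D\le D_0/4$.*

**Checking the pilot.** From now on, we condition on a first sample for which the pilot step does not abstain. Draw a second sample of size $\mathrm{Poi}(m)$. Its counts $N_i\sim\mathrm{Poi}(mp_i)$ are independent. With $N_J=\sum_{i\in J}N_i$, we estimate $D$ by the statistic of [1], applied to the cells:
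$$
W=\sum_{J\in\mathcal J}\frac{(N_J-s_J)^2-N_J}{\max(s_J,\theta)} .
$$

**Proposition 6.** *For every $p$, with probability at least $0.99$, $|W-D|<\max(D,D_0)/4$.*

### 4.3 Checking flatness via damped collisions

**The effect of spikes.** For a wide cell $J$, let
$$
\chi_J=|J|\sum_{i\in J}\Big(\frac{p_i}{p(J)}\Big)^2-1
$$
be the $\chi^2$ divergence between $p$ conditioned on $J$ and the uniform distribution on $J$. Counting collisions in $J$ gives an unbiased estimate of $t_J^2\chi_J$. However, a $k$-modal distribution may have $k$ spikes of mass about $1/m$ which the pilot has missed. Each of them contributes about $|J|$, far more than a typical cell.

We reduce this contribution by a factor $L^2$. To do so, we multiply each term by a function $\psi(t_J)$ which starts to decay at $t_J\approx1/L$. We cannot tell which cells exceed this level, but we can still estimate the damped sum without bias. Estimation below the resolution of the sample is familiar from the study of unseen species [14, 18, 19].

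**The damping weights.** Define $f_j$ by the everywhere convergent series $\big(\sin\sqrt{Lt}/\sqrt{Lt}\big)^6=\sum_{j\ge0}f_jt^j$, and let
$$
a(j)=j!\,f_j+L^{-3}2^{-j}.
$$
For $M\sim\mathrm{Poi}(t)$, put
$$
\psi(t)=\mathbb E\,a(M)=e^{-t}\Big(\frac{\sin\sqrt{Lt}}{\sqrt{Lt}}\Big)^6+\frac{e^{-t/2}}{L^3},\qquad\omega(t)=\mathbb E\big[(M+1)(M+2)\,a(M)^2\big].
$$
The function $\omega$ will govern the variance. The second term of $\psi$ ensures that $\psi$ has no zeros, which lets us bound $\omega$ by a multiple of $\psi$.

**Proposition 7.** *For all $t\ge0$,*
$$
\psi(t)\le\frac{26}{(1+Lt)^3}\qquad\text{and}\qquad\omega(t)\le\frac{Ck}{L^2}\min(1,\psi(t)).
$$
*For $0\le t\le2\theta$, we also have $\psi(t)\ge1/2$ and $\omega(t)\le C$.*

**The statistic.** Let
$$
Z=\sum_{J\text{ wide},\ N_J\ge2}a(N_J-2)\Big(|J|\sum_{i\in J}N_i(N_i-1)-N_J(N_J-1)\Big).
$$
Its target, and our tolerance for it, are
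$$
S=\sum_{J\text{ wide}}t_J^2\,\psi(t_J)\,\chi_J,\qquad S_0=\theta D_0 .
$$
The next proposition is the central structural result. It charges $O(\ell/L^2)$ to each mode, whatever its height, width or position.

**Proposition 8.** *If $p$ is $k$-modal, then $S\le52k\ell/L^2\le S_0/4$.*

**Proposition 9.** *For every $p$ with $D\le D_0$, with probability at least $0.99$, $|Z-S|<\max(S,S_0)/4$.*

For $v\in\mathbb R^n$, let $v^\flat$ be the vector obtained by averaging $v$ over each cell. Small values of $D$ and $S$ certify $q^\flat$, with no assumption on the shape of $p$.

**Proposition 10.** *If $D\le D_0$ and $S\le S_0$, then $\|p-q^\flat\|_1\le6\eta$.*

**The complete algorithm.** Run the pilot step and draw the Poisson sample size. Abstain if that size exceeds $2m$, if $W>D_0/2$, or if $Z>S_0/2$. Otherwise, output $2q^\flat-u$.

**Theorem 2.** *This algorithm is a certified estimator for $\mathcal M_k$, and it uses at most $3m$ samples. Moreover, every class $\mathcal C\subset\mathcal M_k$ satisfies*
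$$
m^\star(\mathcal C,\varepsilon)\le C\left(\mathfrak B+\frac{\min(n,\ k\ln^5n/\varepsilon)}{\varepsilon^2}\right).
$$
*For $\mathcal C=\mathcal M_k$, this bound is attained in time polynomial in $n$ and $1/\varepsilon$.*

## 5 Exact rates, unimodal distributions and histograms

We now describe when the two bounds meet. We assume $1\le k\le cn$ and $0<\varepsilon\le c$. The proofs are in Appendix C.

**Large domains.** When $n$ is large, the third term disappears.

**Corollary 1.** *If $k\ln^{12}n\le\varepsilon^4n$ or $k\ln^5n\le\varepsilon\sqrt n$, then $m^\star(\mathcal M_k,\varepsilon)=\Theta(\mathfrak B)$.*

In this range, testing $k$-modality costs the same as testing uniformity exactly when $\sqrt k/\ln(2k)=O(1/\varepsilon)$.

**Unimodal and monotone distributions.** For $k=1$, the transition occurs at $\varepsilon\approx n^{-1/2}$.

**Corollary 2.** *Let $\mathcal C$ be $\mathcal M_1$ or $\mathcal S_1$. If $\varepsilon\ge\ln^5n/\sqrt n$, then $m^\star(\mathcal C,\varepsilon)=\Theta(\sqrt n/\varepsilon^2)$. If $n\to\infty$ and $\varepsilon\sqrt n\ln^5n\to0$, then $m^\star(\mathcal C,\varepsilon)\,\varepsilon^2/\sqrt n\to\infty$.*

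**Histograms.** For histograms, the pilot step is cheaper, and the exact rate holds in a wider range.

**Corollary 3.** *We have $c\,\mathfrak B\le m^\star(\mathcal H_k,\varepsilon)\le C(\mathfrak B+k\ln^4n/\varepsilon^2)$. In particular, $m^\star(\mathcal H_k,\varepsilon)=\Theta(\mathfrak B)$ if $k\ln^{10}n\le\varepsilon^2n$ or $k\ln^4n\le\sqrt n$.*

## 6 Conclusion

The cost of testing whether a distribution has at most $k$ modes has three parts: testing uniformity, discounting $k$ hidden spikes, and learning the distribution. We have determined the first two up to constant factors, which we have not tried to optimize. Our bounds on the third differ by a factor of at most $O(\ln^{10}n)$. Its exact logarithmic factor remains open.

## References

[1] J. Acharya, C. Daskalakis and G. Kamath. Optimal testing for properties of distributions. *NeurIPS*, 2015. arXiv:1507.05952.

[2] E. Arias-Castro and H. Jiang. Fitting a multi-modal density by dynamic programming. arXiv:2207.11121, 2022.

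[3] T. Batu, R. Kumar and R. Rubinfeld. Sublinear algorithms for testing monotone and unimodal distributions. *STOC*, 2004.

[4] L. Birgé. On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, 1987.

[5] C. Canonne. Are few bins enough: testing histogram distributions. *PODS*, 2016.

[6] C. Canonne, I. Diakonikolas, T. Gouleakis and R. Rubinfeld. Testing shape restrictions of discrete distributions. *Theory of Computing Systems*, 2018.

[7] C. Canonne, I. Diakonikolas, D. Kane and S. Liu. Near-optimal bounds for testing histogram distributions. *NeurIPS*, 2022. arXiv:2207.06596.

[8] C. Daskalakis, I. Diakonikolas and R. Servedio. Learning $k$-modal distributions via testing. *Theory of Computing*, 2014. arXiv:1107.2700.

[9] C. Daskalakis, I. Diakonikolas, R. Servedio, G. Valiant and P. Valiant. Testing $k$-modal distributions: optimal algorithms via reductions. *SODA*, 2013. arXiv:1112.5659.

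[10] P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 2001.

[11] D. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 1988.

[12] J. A. Hartigan and P. M. Hartigan. The dip test of unimodality. *Annals of Statistics*, 1985.

[13] A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 2002.

[14] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[15] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[16] W. Réveillard and R. Combes. Multimodal bandits: regret lower bounds and optimal algorithms. *NeurIPS*, 2025.

[17] B. W. Silverman. Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society B*, 1981.

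[18] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## A Proofs of Section 3

Since $1\le k\le cn$, choosing $c$ small makes both $n$ and $n/k$ as large as needed.

### A.1 Four lemmas

For a random vector $\Lambda\in\mathbb R_+^n$, let $\mathrm{Poi}(\Lambda)$ denote the law of a vector whose entries, given $\Lambda$, are independent Poisson variables with means $\Lambda_i$. Lemmas 1 and 2 are standard in the moment matching method (see [19]).

**Lemma 1.** *Let $\mathcal C\subset\mathcal M_k$, and let $\Lambda,\Lambda'\in\mathbb R_+^n$ be random vectors whose $\ell_1$ norms are always at least $V>0$. Assume that:*

1. *$\Lambda/\|\Lambda\|_1\in\mathcal C$ with probability at least $0.99$;*
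2. *$d_k(\Lambda')\ge2\varepsilon\|\Lambda'\|_1$ with probability at least $0.99$;*
3. *$\mathrm{TV}(\mathrm{Poi}(\Lambda),\mathrm{Poi}(\Lambda'))\le0.1$.*

*Then $m^\star(\mathcal C,\varepsilon)>V/10$.*

*Proof.* By (1), the event in condition 2 implies $\mathrm{TV}(\Lambda'/\|\Lambda'\|_1,\mathcal C)\ge\varepsilon$. Both hypotheses are therefore nonempty, and any tester uses $m\ge1$ samples. Suppose that $m\le V/10$, so that $V\ge10$.

Given the Poisson counts, list the points with their multiplicities in random order. Conditionally on the rates and on the length of the list, its entries are independent draws from the normalized rates. The list is shorter than $m$ with probability at most $\exp(-0.9^2V/2)\le0.02$.

Run the tester on the first $m$ entries, and decide arbitrarily if the list is too short. This accepts with probability at least $2/3-0.03$ under $\Lambda$ and at most $1/3+0.03$ under $\Lambda'$, which contradicts condition 3. ∎

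**Lemma 2.** *Let $\mu>0$, and let $U,U'\ge-\mu$ be bounded random variables. Then*
$$
\mathrm{TV}(\mathrm{Poi}(\mu+U),\mathrm{Poi}(\mu+U'))\le\frac12\sum_{j\ge1}\big|\mathbb EU^j-\mathbb EU'^j\big|\min\Big(\frac{2^j}{j!},\frac1{\sqrt{j!\,\mu^j}}\Big).
$$

*Proof.* Let $\pi_x(r)=e^{-\mu-x}(\mu+x)^r/r!$, which is entire in $x$, and let $\pi^{(j)}$ be its $j$-th derivative at $x=0$. Since $\partial_x\pi_x(r)=\pi_x(r-1)-\pi_x(r)$, we have $\|\pi^{(j)}\|_1\le2^j$. Summing the exponential series gives
$$
\sum_r\frac{\pi_x(r)\pi_y(r)}{\pi_0(r)}=e^{xy/\mu}.\tag{4}
$$
Differentiating $j$ times in each variable at zero gives $\sum_r\pi^{(j)}(r)^2/\pi_0(r)=j!/\mu^j$. By Cauchy–Schwarz, $\|\pi^{(j)}\|_1\le\sqrt{j!/\mu^j}$. The claim follows from the expansion
$$
\mathbb E\pi_U-\mathbb E\pi_{U'}=\sum_{j\ge1}(\mathbb EU^j-\mathbb EU'^j)\,\frac{\pi^{(j)}}{j!}.\qquad∎
$$

The next lemma follows the construction of [7], with nodes at perfect squares.

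**Lemma 3.** *For every integer $R\ge1$ and real $H\ge4$, there are random variables $X\in[0,HR^2]$ and $X'\in[-1,HR^2]$ whose moments agree up to order $R+1$, such that*
$$
\mathbb P(X\ne0)\le\frac3{H^2},\quad\mathbb P(X'=1)\ge\frac14,\quad\mathbb P(X'=-1)\ge\frac14,\quad\mathbb EX\le1,\quad\mathbb EX^2\le3R .
$$

*Proof.* Let $Q(x)=x(x^2-1)\prod_{j=1}^R(1-x/(Hj^2))$. Let $\nu$ be the signed measure that gives weight $1/Q'(x)$ to each of the $R+3$ roots $x$ of $Q$. By Lagrange interpolation, $\nu$ annihilates all polynomials of degree at most $R+1$. We have
$$
\nu(0)=-1,\qquad\nu(1)\ge\tfrac12,\qquad\nu(-1)\ge\tfrac12e^{-\pi^2/(6H)}\ge0.33 .
$$
At a root $y=Hj^2$,
$$
|Q'(y)|=(y^2-1)\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=(y^2-1)\frac{(R+j)!\,(R-j)!}{2\,(R!)^2}\ge\frac{y^2-1}2 .
$$
Hence $|\nu(y)|\le2.2/y^2$. Summing over these $R$ roots gives
$$
\sum_y|\nu(y)|\le\frac3{H^2},\qquad\sum_yy|\nu(y)|\le1,\qquad\sum_yy^2|\nu(y)|\le3R .
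$$
The negative and positive parts of $\nu$ have the same mass, which therefore lies in $[1,19/16]$. Let $X$ follow the normalized negative part and $X'$ the normalized positive part. ∎

A *bend of depth $b$* of a vector $v$ is an interval made of three consecutive segments of equal length, whose totals $x,y,z$ satisfy $y\le\min(x,z)-b$ or $y\ge\max(x,z)+b$.

**Lemma 4.** *If $v$ has $B$ disjoint bends of depth $b$, then $d_k(v)\ge(B-2k)b$.*

*Proof.* By (M3), a $k$-modal $w$ is monotone on at least $B-2k$ of the bends. On such a bend, the three segment totals of $w$ are monotone. One of the two differences between consecutive totals of $v$ goes in the opposite direction and has size at least $b$. So the bend contributes at least $b$ to $\|v-w\|_1$. ∎

### A.2 Proof of Proposition 1

Let $\delta=16\varepsilon\le1/2$, $\mu=1/(10\delta^2\sqrt n)$ and $b=\delta\mu$. Let all entries of $\Lambda$ equal $\mu$. To form $\Lambda'$, take $B=\lfloor n/3\rfloor$ disjoint triples of consecutive points, and add $\pm b$ to each middle entry, with independent uniform signs.

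Both norms lie in $[n\mu/2,2n\mu]$. By Lemma 4, $d_k(\Lambda')\ge nb/4\ge2\varepsilon\|\Lambda'\|_1$. By (4), the $\chi^2$ divergence of $\mathrm{Poi}(\Lambda')$ from $\mathrm{Poi}(\Lambda)$ is
$$
\cosh(b^2/\mu)^B-1\le e^{1/600}-1 ,
$$
so their total variation distance is below $0.1$. Lemma 1 applies with $V=n\mu/2=\sqrt n/(20\delta^2)$. ∎

### A.3 Proof of Proposition 2

Set
$$
R=\lceil\ln(2k)\rceil,\quad H=25\sqrt{n/k},\quad b=\frac1{32HR},\quad\delta=320000\,\varepsilon\le\frac12,\quad\mu=\frac b\delta .
$$
Let $\Lambda_i=\mu+bX_i$ and $\Lambda'_i=\mu+bX'_i$, with independent copies of the variables of Lemma 3. Both norms are at least $V=n\mu/2$. We check the conditions of Lemma 1.

*Condition 1.* The expected number of nonzero $X_i$ is at most $3k/625$. By Markov's inequality, this number is below $k/2$ with probability at least $0.99$. In that case, $\Lambda$ has at most $k-1$ nonzero increments.

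*Condition 2.* Take $\lfloor n/3\rfloor$ disjoint triples of consecutive points. Each shows the pattern $(1,-1,1)$ in $X'$ with probability at least $1/64$, independently. For large $n$, there are thus at least $n/400$ bends of depth $2b$ with probability at least $0.995$.

Also, $\mathbb E\|\Lambda'\|_1\le2n\mu$, so $\|\Lambda'\|_1\le400n\mu$ with probability at least $0.995$. On both events, Lemma 4 gives $d_k(\Lambda')\ge nb/400\ge2\varepsilon\|\Lambda'\|_1$.

*Condition 3.* The variables $bX$ and $bX'$ are at most $R/32$ in absolute value, and their second moments are at most $3Rb^2$. By Lemma 2, the total variation distance for one coordinate is at most
$$
3Rb^2\sum_{j\ge R+2}\Big(\frac R{32}\Big)^{j-2}\frac{2^j}{j!}\le12Rb^2\sum_{i\ge R}\frac{(R/16)^i}{i!}\le12Rb^2\sum_{i\ge R}\Big(\frac e{16}\Big)^i\le12Rb^2e^{-R}.
$$
Since $nb^2=k/(800R)^2$ and $e^R\ge k$, the sum over all $n$ coordinates is below $0.1$.

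Lemma 1 applies with $V=\sqrt{nk}/(1600R\delta)$. ∎

### A.4 Proof of Proposition 3

Let $R=\lceil\ln n\rceil$ and $r=\lfloor1/(768\,\varepsilon R^2)\rfloor$. If $r<1000$, then $1/\varepsilon=O(\ln^2n)$. In that case $k/(\varepsilon^3\ln^5n)=O(k/(\varepsilon\ln n))$, and Proposition 2 gives the claim.

Assume now that $r\ge1000$, and set
$$
B=\min(kr,\lfloor n/3\rfloor)\ge1000k,\qquad\mu=\frac{Rr^2}{100},\qquad h=\frac\mu r,\qquad b=\frac h{4R^2}.
$$
At the right end of $[n]$, place $B$ consecutive *steps*, each made of three segments of length $\lfloor n/(3B)\rfloor$. All earlier entries have rate zero.

For $s=0,\dots,B-1$, let $\mu_s=\mu+(s\bmod r)h$. The vector $\Lambda$ is constant on each segment, and its three totals in step $s$ are
$$
\mu_s,\qquad\mu_s+bX_s,\qquad\mu_s+h .
$$
Here the $X_s$ are independent copies of the variable $X$ of Lemma 3 with $H=4$. Define $\Lambda'$ in the same way from $X'$. All segment totals lie in $[\mu/2,2\mu]$, so both norms lie in $[B\mu,6B\mu]$.

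*Condition 1.* Since $bX_s\in[0,h]$, the vector $\Lambda$ decreases only when $s$ reaches a positive multiple of $r$. This happens at most $k-1$ times, so $\Lambda/\|\Lambda\|_1\in\mathcal S_k$.

*Condition 2.* Every step with $X'_s=-1$ is a bend of depth $b$. There are at least $B/8$ such steps with probability at least $1-e^{-B/32}\ge0.99$. Lemma 4 then gives
$$
\frac{d_k(\Lambda')}{\|\Lambda'\|_1}\ge\frac{Bb/16}{6B\mu}=\frac1{384\,rR^2}\ge2\varepsilon .
$$

*Condition 3.* The total counts of the middle segments are sufficient statistics. We have $|bX|,|bX'|\le h$ and $h^2/\mu_s\le R/100$. By Lemma 2, the total variation distance for one step is at most
$$
\sum_{j>R}\frac{(R/100)^{j/2}}{\sqrt{j!}}\le\sum_{j>R}\Big(\frac e{100}\Big)^{j/2}\le\frac{6^{-R}}5\le\frac1{5n}.
$$
The sum over the $B\le n/3$ steps is below $0.1$.

Lemma 1 applies with
$$
V=B\mu=\Omega\Big(\frac{\min(n,\ k/(\varepsilon R^2))}{\varepsilon^2R^3}\Big)=\Omega\Big(\frac{\min(n,k/\varepsilon)}{\varepsilon^2\ln^5n}\Big).\qquad∎
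$$

## B Proofs of Section 4

We have $L\le\ln n$ and $\ln(2k)\le301L$. The assumption $m\ge C_0\mathfrak B$ therefore gives
$$
\frac{\sqrt n}{D_0}=O\Big(\frac1{C_0}\Big),\qquad\frac1{\theta D_0}=O\Big(\frac1{C_0}\Big),\qquad\frac{k\ell}{L^2S_0}=\frac{2nk}{\eta^2m^2L^2}=O\Big(\frac1{C_0^2}\Big).\tag{5}
$$
The second bound uses $1/\theta=8L^2=O(\sqrt n)$.

Call a wide cell *light* if $t_J\le2\theta$, and *heavy* otherwise. By (3), a heavy cell has $s_J\le\theta<t_J/2$, so it contributes at least $t_J^2/(4\theta)\ge t_J/2$ to $D$. Hence
$$
\sum_{J\text{ heavy}}t_J^2\le4\theta D,\qquad\sum_{J\text{ heavy}}t_J\le2D.\tag{6}
$$

### B.1 Proof of Proposition 4

For a subclass $\mathcal C'$, accept if and only if the estimator outputs a vector $v$ within $\ell_1$ distance $\varepsilon/3$ of $\mathcal C'$. By Definition 1 and the triangle inequality, this errs with probability at most $0.06$. For $\mathcal M_k$, we accept instead when $d_k(v)\le\varepsilon/3$. This is also correct, because $\mathrm{TV}(p,\mathcal M_k)\ge\varepsilon$ implies $d_k(p)\ge\varepsilon$ by (1).

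It remains to compute $d_k(v)$. Let $z_1<\dots<z_s$ be the distinct entries of $v$. We claim that it suffices to consider vectors $w$ with entries among the $z_j$.

Clipping $w$ to $[z_1,z_s]$ does not increase its distance to $v$. Next, draw one uniform $U\in(0,1)$. Round each entry $x\in[z_j,z_{j+1}]$ up if $x\ge z_j+U(z_{j+1}-z_j)$, and down otherwise. Both operations preserve $k$-modality by (M1). The rounding is unbiased, and $x\mapsto|v_i-x|$ is affine on each $[z_j,z_{j+1}]$. So the expected distance is unchanged, which proves the claim.

Let $G_i(z,r)$ be the least cost of the first $i$ entries when $w_i=z$ and the last increment has label $r\in[2k]$. Then $G_1(z,r)=|v_1-z|$, and
$$
G_i(z,r)=|v_i-z|+\min\big\{G_{i-1}(z',r'):\ r'\le r,\ (-1)^r(z-z')\le0\big\}.
$$
We have $d_k(v)=\min_{z,r}G_n(z,r)$. With running minima, each $i$ takes $O(kn)$ operations. ∎

### B.2 Proof of Proposition 5

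The binary relative entropy satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. By the Chernoff bound and a union bound, with probability at least $1-2n^2e^{-m\beta}=0.98$, every interval $I$ satisfies $|\sqrt{\hat p(I)}-\sqrt{p(I)}|\le\sqrt\beta$. We work on this event.

The at most $2k$ intervals given by (M2) are then admissible, with $p$ itself as the witness. Subintervals of admissible intervals are admissible, so the greedy procedure covers $[n]$ with at most $2k$ pieces. Every interval $I$ inside a piece satisfies
$$
\big|\sqrt{p(I)}-\sqrt{q(I)}\big|\le2\sqrt\beta.\tag{7}
$$

*An intermediate distribution.* We use a geometric decomposition in the spirit of [4]. Let $\gamma=\eta/20$. Intersecting the pieces with the intervals of (M2) gives at most $4k$ intervals on which $p$ and $q$ are both monotone. Cut them wherever $\lfloor\log_{1+\gamma}(2np_i)\rfloor$ or $\lfloor\log_{1+\gamma}(2nq_i)\rfloor$ changes. All entries lie in $[\frac1{2n},1]$, so this gives a partition $\mathcal I$ into $T=O(k\ln n/\gamma)$ intervals. On each of them, $p_i/q_i$ varies by a factor of at most $(1+\gamma)^2$.

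For $i\in I\in\mathcal I$, put $\tilde p_i=q_i\,p(I)/q(I)$. Then $\tilde p$ is a distribution, $|p_i-\tilde p_i|\le3\gamma\tilde p_i$, and $\tilde p_i\le4p_i$. By (7),
$$
\sum_i\big(\sqrt{\tilde p_i}-\sqrt{q_i}\big)^2=\sum_{I\in\mathcal I}\big(\sqrt{p(I)}-\sqrt{q(I)}\big)^2\le4T\beta.\tag{8}
$$
In particular, $\|q\|_1\le(1+2\sqrt{T\beta})^2\le2$ by (2). So the pilot step does not abstain.

*The error on the cells.* Let $w_J=\max(q(J),\tau)$. Each cell lies in a piece, so (7) gives $p(J)\le2q(J)+8\beta$. It follows that
$$
\big(\sqrt{\tilde p(J)}+\sqrt{q(J)}\big)^2\le8p(J)+2q(J)\le(18+64\beta/\tau)\,w_J .
$$
Merging points into cells does not increase the left side of (8). Also, $\beta/\tau=8L^2\ln(100n^2)=O(\ln^3n)$. Therefore
$$
\Delta:=\sum_J\frac{(\tilde p(J)-q(J))^2}{w_J}\le(18+64\beta/\tau)\,4T\beta=O\Big(\frac{T\ln^4n}m\Big).\tag{9}
$$
By (2), $\Delta\le\eta^2/100$ when $C_0$ is large. Finally,
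$$
\frac Dm=\sum_J\frac{(p(J)-q(J))^2}{w_J}\le2\Delta+18\gamma^2\sum_J\frac{\tilde p(J)^2}{w_J}\le2\Delta+18\gamma^2(2\Delta+2\|q\|_1)\le\frac{\eta^2}4 .\qquad∎
$$

### B.3 Proof of Proposition 6

For $N\sim\mathrm{Poi}(t)$, the variable $(N-s)^2-N$ has mean $(t-s)^2$ and variance $2t^2+4t(t-s)^2$. Thus $\mathbb EW=D$.

Write $w=\max(s,\theta)$ and $x=|t-s|$, so that $t\le w+x$. Then
$$
\frac{2t^2+4tx^2}{w^2}\le4+\frac{4x^2}{w^2}+\frac{4x^2}w+\frac{4x^3}{w^2}.
$$
There are at most $n$ cells, and $\theta\le\min(w,1)$. Summing over the cells gives
$$
\operatorname{Var}W\le4n+\frac{8D}\theta+\frac{4D^{3/2}}{\sqrt\theta}.
$$
By (5), this is at most $\max(D,D_0)^2/1600$ when $C_0$ is large. Chebyshev's inequality gives the result. ∎

### B.4 Proof of Proposition 7

The first term of $\psi(t)$ is at most $\min(1,(Lt)^{-3})\le8(1+Lt)^{-3}$. For the second term,
$$
(1+Lt)^3L^{-3}e^{-t/2}\le(1+t)^3e^{-t/2}\le18 .
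$$
This proves the upper bound on $\psi$.

If $t\le2\theta$, then $t\le Lt\le1/4$. Since $\sin z/z\ge1-z^2/6$, we get $\psi(t)\ge e^{-t}(1-Lt)\ge9/16$.

The Taylor coefficients of $\sin z/z$ are bounded in absolute value by those of $e^z$. So those of its sixth power are bounded by those of $e^{6z}$, and $|f_j|\le(36L)^j/(2j)!$. As $(2j)!\ge(j!)^2$, we obtain
$$
j!\,|f_j|\le\frac{(36L)^j}{j!}\le2^{-j}e^{72L}.
$$
Hence $|a(j)|\le2(36L)^j$ and $|a(j)|\le2e^{72L}2^{-j}$. We also have $(j+1)(j+2)\le3\cdot2^j$.

The first bound on $a$ gives $\omega(t)\le12\exp(2592L^2t)$, which is at most $12e^{648}$ for $t\le2\theta$. The second gives, for all $t\ge0$,
$$
\omega(t)\le12e^{144L}e^{-t/2}\le12L^3e^{144L}\min(1,\psi(t)).
$$
By the choice of $L$, we have $L^5e^{144L}\le e^{150L}\le e^{150}k$. This proves the remaining bound. ∎

### B.5 Proof of Proposition 8

Let $\lambda_i=mp_i$. Fix a wide cell $J$, and write $t=t_J$, $y=t/|J|$ and $x=\min_{i\in J}\lambda_i$. Since the mean minimizes the sum of squared deviations,
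$$
t^2\chi_J=|J|\sum_{i\in J}(\lambda_i-y)^2\le|J|\sum_{i\in J}(\lambda_i-x)^2\le|J|\Big(\sum_{i\in J}(\lambda_i-x)\Big)^2\le|J|^2(y-x)\,t .
$$
Proposition 7 gives $t\psi(t)\le26/(L(1+Lt)^2)$. Put $y_0=1/(L\ell)$. Since $|J|\le\ell$,
$$
t^2\psi(t)\chi_J\le\frac{26\,(y-x)}{L\,(1/|J|+Ly)^2}\le\frac{26\,(y-x)}{L^3(y_0+y)^2}.
$$

Let $\phi(z)=z/(y_0+z)$, an increasing function from $\mathbb R_+$ to $[0,1)$. It satisfies $\phi(y)-\phi(x)\ge y_0(y-x)/(y_0+y)^2$. As $y\le\max_{i\in J}\lambda_i$, we conclude that
$$
t^2\psi(t)\chi_J\le\frac{26\,\ell}{L^2}\big(\phi(y)-\phi(x)\big)\le\frac{26\,\ell}{L^2}\sum_{i:\ i,i+1\in J}|\phi(\lambda_{i+1})-\phi(\lambda_i)| .
$$

By (M1) and (M2), the absolute increments of $(\phi(\lambda_i))_i$ sum to at most $2k$ over the whole domain. Summing over the cells gives $S\le52k\ell/L^2$. By (5), this is at most $S_0/4$ when $C_0$ is large. ∎

### B.6 Proof of Proposition 9

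Let $Z_J$ be the term of $Z$ that comes from the wide cell $J$, with $Z_J=0$ if $N_J<2$. These terms are independent.

Given $N_J=N\ge2$, the samples in $J$ are independent draws $\xi_1,\dots,\xi_N$ from $p$ conditioned on $J$, and
$$
Z_J=a(N-2)\sum_{r\ne r'}K(\xi_r,\xi_{r'}),\qquad K(\xi,\xi')=|J|\,\mathbb 1\{\xi=\xi'\}-1 .
$$
For two independent draws, $\mathbb EK=\chi_J$, and
$$
\mathbb EK^2=(|J|-2)(1+\chi_J)+1\le|J|(1+\chi_J).
$$
By Cauchy–Schwarz, the sum over pairs has conditional second moment at most $N^2(N-1)^2|J|(1+\chi_J)$.

For $N,M\sim\mathrm{Poi}(t)$, we have $\mathbb E[N(N-1)g(N-2)]=t^2\,\mathbb Eg(M)$. Applying this identity twice gives
$$
\mathbb EZ_J=t_J^2\psi(t_J)\chi_J,\qquad\mathbb EZ_J^2\le|J|(1+\chi_J)\,t_J^2\,\omega(t_J).
$$
Hence $\mathbb EZ=S$. By Proposition 7, (3) and (6),
$$
\begin{aligned}
\operatorname{Var}Z&\le\sum_{J\text{ light}}|J|\,t_J^2\,\omega(t_J)+\sum_{J\text{ heavy}}|J|\,t_J^2\,\omega(t_J)+\sum_{J\text{ wide}}|J|\,\chi_J\,t_J^2\,\omega(t_J)\\
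&\le4Cn\theta^2+\frac{Ck\ell}{L^2}\,4\theta D+\frac{Ck\ell}{L^2}\,S .
\end{aligned}
$$
Since $\theta D\le\theta D_0=S_0$, it follows that
$$
\frac{\operatorname{Var}Z}{\max(S,S_0)^2}\le\frac{4Cn}{D_0^2}+\frac{5Ck\ell}{L^2S_0}.
$$
By (5), this is at most $1/1600$ when $C_0$ is large. Chebyshev's inequality gives the result. ∎

### B.7 Proof of Proposition 10

By (3) and $\|q\|_1\le2$, we have $\sum_J\max(s_J,\theta)\le7m$. By Cauchy–Schwarz,
$$
m\|p^\flat-q^\flat\|_1=\sum_J|t_J-s_J|\le\sqrt{7mD}\le\sqrt7\,\eta m .
$$

Cells with one point contribute nothing to $m\|p-p^\flat\|_1$. A wide cell contributes at most $t_J\min(\sqrt{\chi_J},2)$. On light cells, $\psi(t_J)\ge1/2$. Cauchy–Schwarz, (3) and (6) therefore give
$$
m\|p-p^\flat\|_1\le\sum_{J\text{ light}}t_J\sqrt{\chi_J}+2\sum_{J\text{ heavy}}t_J\le\sqrt{2S|\mathcal J|}+4D\le\sqrt{10}\,\eta m+4\eta^2m .
$$
Since $\eta\le1/40$, the two bounds sum to at most $6\eta m$. ∎

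### B.8 Proof of Theorem 2

We first check condition 1 of Definition 1. Abstaining when the Poisson size exceeds $2m$ can only help here, so we ignore that rule. Fix any $p$ and any first sample for which the pilot step does not abstain. There are three cases.

1. If $D>D_0$, then $W>D_0/2$ with probability at least $0.99$, by Proposition 6.
2. If $D\le D_0$ and $S>S_0$, then $Z>S_0/2$ with probability at least $0.99$, by Proposition 9.
3. Otherwise, Proposition 10 gives $\|p_{\rm orig}-(2q^\flat-u)\|_1\le12\eta\le\varepsilon/3$.

In each case, an inaccurate vector is output with probability at most $0.01$.

For condition 2, let $p_{\rm orig}$ be $k$-modal. By Propositions 5 and 8, with probability at least $0.98$ the pilot step does not abstain, $D\le D_0/4$ and $S\le S_0/4$. Propositions 6 and 9 then give $W<D_0/2$ and $Z<S_0/2$, except with probability at most $0.02$. The Poisson size exceeds $2m$ with probability at most $1/m\le0.01$. So the algorithm abstains with probability at most $0.05$.

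The empirical distribution of $m'$ samples has expected $\ell_1$ error at most $\sqrt{n/m'}$. By Markov's inequality, it is a certified estimator with $m'=O(n/\varepsilon^2)$. We use whichever of the two estimators needs fewer samples, and apply Proposition 4. This gives the bound on $m^\star(\mathcal C,\varepsilon)$.

The pilot step solves $O(n)$ linear programs of polynomial size. The weights $a(j)$ for $j\le2m$ are rational, and are obtained by multiplying truncated power series. The other steps are direct summations and the dynamic program of Proposition 4. So the running time is polynomial in $n$ and $1/\varepsilon$. ∎

## C Proofs of Section 5

### C.1 Proof of Corollary 1

The first condition gives $k\ln^5n/\varepsilon^3\le\sqrt{nk}/(\varepsilon\ln n)\le\mathfrak B$. The second gives $k\ln^5n/\varepsilon^3\le\sqrt n/\varepsilon^2\le\mathfrak B$. In either case, Theorems 1 and 2 match up to a constant. ∎

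### C.2 Proof of Corollary 2

Theorems 1 and 2 apply to both classes with $k=1$, for which $\mathfrak B=\Theta(\sqrt n/\varepsilon^2)$. The first claim follows as in Corollary 1. For the second, Theorem 1 gives
$$
\frac{\varepsilon^2\,m^\star(\mathcal C,\varepsilon)}{\sqrt n}\ge c\min\Big(\frac{\sqrt n}{\ln^5n},\ \frac1{\varepsilon\sqrt n\ln^5n}\Big),
$$
which tends to infinity. ∎

### C.3 Proof of Corollary 3

The lower bound follows from Propositions 1 and 2.

For the upper bound, replace "monotone" by "constant" in the definition of an admissible interval. If $p_{\rm orig}\in\mathcal H_k$, then $p\in\mathcal H_k$. On the event used in the proof of Proposition 5, the bins of $p$ are admissible, so there are at most $k$ pieces.

In that proof, we may now take $\mathcal I$ to be the common refinement of the pieces and the bins. Then $T\le2k$ and $\tilde p=p$. By (8) and (9), the conclusion of Proposition 5 holds as soon as $m\ge C_0k\ln^4n/\varepsilon^2$.

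The rest of the analysis uses only $m\ge C_0\mathfrak B$, $m\ge k$ and the fact that histograms with at most $k$ bins are $k$-modal. We therefore obtain a certified estimator for $\mathcal H_k$ with $O(\mathfrak B+k\ln^4n/\varepsilon^2)$ samples, and Proposition 4 applies. Each of the two stated conditions implies $k\ln^4n/\varepsilon^2\le\mathfrak B$. ∎
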